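# A Short Proof for Active Top-K Ranking from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sample complexity bound of Mohajer, Suh and Elmahdy (2017) for two active ranking tasks: (1) *top-K sorting* and (2) *top-K partitioning*. Suppose that comparisons are independent, and that each pair whose order the task must determine is compared correctly with probability at least $\frac12+\sqrt{\Delta_K}$. This is their assumption for sorting, and it follows from strong stochastic transitivity for partitioning. We show that any deterministic noiseless algorithm making $C$ comparisons can then be run with at most $2C\ln(2K^2/\delta)/\Delta_K$ noisy ones and error probability at most $\delta$. Each item carries a weight. The product of the weights bounds the sample size, and the reciprocal of a top item's weight bounds the error. The analysis does not look inside the noiseless algorithm. Under the same assumption it improves the partitioning bound to $O(n\log(2K/\delta)/\Delta_K)$.

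## 1. Introduction

Finding the best $K$ of $n$ items from exact comparisons is a textbook exercise. When comparisons are noisy, one can repeat each of them and take a majority. A union bound over all the votes then costs a factor of order $\log n$ (Feige et al., 1994), which is wasteful when $K$ is small.

Mohajer et al. (2017) reduced this factor to $\max(\log\log n,\log K)$, in units of the inverse gap $1/\Delta_K$, under a model that allows most pairs to be nearly tied. Their algorithm splits the items into $K$ groups, runs tournaments within the groups, and keeps the winners in a heap. Its analysis has to determine which votes in these structures can harm a top item. This raises two questions: (a) does the saving depend on the structures at all? (b) can sorting and partitioning be handled by one argument?

**Contribution.** We prove their theorem with no error analysis of any data structure. A single reduction converts any deterministic noiseless algorithm for either task into a noisy one, at a cost of

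$$\frac{2\ln(2K^2/\delta)}{\Delta_K}$$

samples per noiseless comparison, on average over the run. It requires a gap only on the pairs that the task must order; see (4). For partitioning, this requires us to correct the monotonicity condition as printed in their paper; see Remarks 1 and 2.

The reduction replaces each majority vote by a *duel*. Both items receive extra weight and are compared until one weight runs low. Each comparison multiplies one weight by $1+\gamma$ and the other by $1-\gamma$, so the product of all weights shrinks whatever the outcome. This bounds the cost. Items keep their weights between duels, so an arbitrarily long streak of duels against inferior opponents carries only a single risk of ruin. The top items have at most $K^2$ such streaks in total. This bounds the error.

**Related work.** Feige et al. (1994) gave optimal bounds for selection and sorting under constant noise on every pair. Cohen-Addad et al. (2020) and Braverman et al. (2019) studied the number of rounds needed. Ren et al. (2020) obtained an optimal expected sample size for approximate top-$K$ selection under strong stochastic transitivity and a triangle inequality. Goldberger & Rudi (2026) treat latent-utility models in the limit $\delta\to0$.

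Our ingredients have precedents. The closest is the algorithm of Assadi & Wang (2020), in which the current champion receives a budget for each challenger and saves what it does not spend. Chen & Frazier (2017) carry scores between duels and analyze them by gambler's ruin. Multiplicative updates are familiar from Littlestone & Warmuth (1994). Our supermartingale is a likelihood ratio, as in the sequential test of Wald (1945), and our bound on it is the inequality of Ville (1939). We have not seen these ideas combined into a reduction for arbitrary noiseless algorithms.

## 2. Problem Formulation

**Comparison model.** The items are named so that the true order is $1\succ2\succ\cdots\succ n$, and the algorithm does not know these names. At each step it chooses a pair based on the outcomes so far. Item $i$ is preferred to item $j$ with probability $P_{ij}=1-P_{ji}$, independently of the past. As in Mohajer et al. (2017), $P_{ij}>\frac12$ whenever $i<j$. We write $\log$ for $\log_2$ and take $n\ge3$.

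**Tasks and gaps.** Sorting asks for the list $(1,\dots,K)$. Partitioning, for $K<n$, asks for the set $[K]=\{1,\dots,K\}$. The gap is

$$\Delta_K=\begin{cases}\min_{i\le K}\min_{j>i}\,(P_{ij}-\frac12)^2,&\text{sorting;}\\[2pt] (P_{K,K+1}-\frac12)^2,&\text{partitioning.}\end{cases}\tag{1}$$

For partitioning, we assume the monotonicity condition

$$P_{ij}\ge P_{K,K+1}\qquad\text{whenever } i\le K<j.\tag{2}$$

**Critical pairs.** Call $(i,j)$ *critical* if the correct output asserts that $i\succ j$, that is, if

$$i\le K\quad\text{and}\quad\begin{cases}j>i,&\text{sorting;}\\ j>K,&\text{partitioning.}\end{cases}\tag{3}$$

The only property of the probabilities that we use is

$$P_{ij}\ge\tfrac12+\sqrt{\Delta_K}\qquad\text{for every critical pair }(i,j).\tag{4}$$

It follows from (1) for sorting, and from (1) and (2) for partitioning.

**Remark 1.** Footnote 3 of Mohajer et al. (2017) assumes, for partitioning, a monotonicity that is said to hold under strong stochastic transitivity (SST). The inequality printed there points the opposite way from SST, and Remark 2 shows that it cannot support the theorem. Condition (2) is what their Section 4.3 uses. SST implies it, since SST gives $P_{ij}\ge P_{Kj}\ge P_{K,K+1}$ for $i\le K<j$. It also holds in the BTL and uniform noise models.

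**Noiseless algorithms.** A *noiseless algorithm of cost $C$* is a deterministic algorithm that asks which of two items is better. Whenever the answers come from a total order, it asks at most $C$ questions and solves the task for that order.

## 3. Main Results

The first statement is Theorem 1 of Mohajer et al. (2017), with explicit constants and an arbitrary exponent $c_0$.

**Theorem 1.** *Let $c_0>0$ and $c_1=6(6+c_0)$. In the model of Section 2, the top-$K$ order (or, under (2), the top-$K$ set) can be identified with probability exceeding $1-(\log n)^{-c_0}$ from at most $S$ comparisons, whenever*

$$S\ge c_1\,(n+K\log K)\,\frac{\max(\log\log n,\log K)}{\Delta_K}.\tag{5}$$

We deduce it from the following reduction.

**Theorem 2.** *Assume (4). Let $\mathcal A$ be a noiseless algorithm of cost $C$ for either task, let $\delta\in(0,1)$, and let*

$$S\ge\frac{2C\ln(2K^2/\delta)}{\Delta_K}.\tag{6}$$

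*Then Algorithm 2 never makes more than $S$ comparisons, and it errs with probability at most $\delta$.*

Both theorems are proved in Section 4. As in the original result, the algorithm is given the budget $S$ and does not need to know $\Delta_K$. Our claims concern sample size, not running time.

### 3.1. Consequences

**Penalty due to noise:** The ratio of (6) to the noiseless cost does not involve $n$. The term $\log\log n$ in (5) appears only because the target error there is a power of $1/\log n$.

**Partitioning:** Theorem 2 accepts any noiseless algorithm, so linear-time selection gives a better bound for partitioning, with no further analysis of the noise. Table 1 lists the resulting orders.

| Task | Mohajer et al., $\delta=(\log n)^{-c_0}$ | Theorem 2, any $\delta\in(0,1)$ |
|---|---|---|
| Sorting | $(n+K\log K)\max(\log\log n,\log K)/\Delta_K$ | $(n+K\log K)\log(2K/\delta)/\Delta_K$ |
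| Partitioning, under (2) | as for sorting | $n\log(2K/\delta)/\Delta_K$ |

*Table 1. Sufficient sample sizes, up to constant factors.*

For constant noise and $K\le n/2$, the improved partitioning order was already known, and it is optimal (Feige et al., 1994). For $K$ close to $n$, our sorting bound, like the original one, is a factor $\log n$ above what they achieve under constant noise.

### 3.2. Comparison to Related Work

The argument of Mohajer et al. (2017) needs a tail bound for majority votes and error accounting for the group tournaments, the construction of the heap, and its updates. It then has to be adapted to partitioning, where top items may beat one another in any order.

Feige et al. (1994) use a single tree. They build it with matches that lengthen from round to round, extract items with a different repetition count, and switch to a separate noisy sorting algorithm for large $K$. Both arguments follow the top items through a tree to find the votes that matter. This step remains even if one uses a single tree with votes of a fixed length.

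Assadi & Wang (2020) work under a streaming constraint. For $K=1$ they use challenges with several levels, sub-exponential estimates and Bernstein's inequality. General $K$ requires a different algorithm and a much longer analysis.

The proof below has one update rule for all $K$ and both tasks. Its probabilistic content is the one-line calculation (8), followed by Markov's inequality and a union bound. All it needs to know about the noiseless algorithm is the number $C$.

## 4. Proposed Ranking Algorithm

Assume (4) and (6), and set

$$B=\frac{2K^2}{\delta},\qquad \gamma=\sqrt{\frac{2C\ln B}{S}}.$$

Then $B>2$ and $\gamma\le\sqrt{\Delta_K}\le\frac12$.

### 4.1. Two Items: A Duel

Every item $i$ has a weight $w_i$, which starts at $1$ and is never reset.

> **Algorithm 1** DUEL$(i,j)$
>
> 1. Multiply $w_i$ and $w_j$ by $B$.
> 2. While both weights are at least $2$, compare $i$ with $j$ once. Multiply the weight of the preferred item by $1+\gamma$ and the other weight by $1-\gamma$.
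> 3. The item whose weight fell below $2$ is *defeated* by the other.

A weight is lowered only when it is at least $2$, and then by at most half. Hence all weights stay at least $1$, and both weights are at least $B$ after line 1. Each comparison lowers only one weight, so line 3 is unambiguous.

### 4.2. Top-K Sorting and Partitioning: Proof of Theorem 2

Let $G$ be the directed graph with an edge $i\to j$ whenever $i$ has defeated $j$.

> **Algorithm 2** RANK$(\mathcal A)$
>
> Run $\mathcal A$ and return its output. Whenever it asks about two items:
>
> 1. If $G$ has no directed path between them in either direction, run DUEL on them.
> 2. Answer that the better item is the one from which $G$ has a path to the other.

By construction, $G$ is acyclic and no pair duels twice. At every moment, all the answers given so far agree with every topological order of $G$. Thus $\mathcal A$ behaves as it would on a noiseless input, and there are at most $C$ duels.

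**Number of measurements:** Each duel multiplies the product of all weights by $B^2$ in line 1, and each comparison multiplies it by $1-\gamma^2$. After $t$ comparisons,

$$1\le\prod_{i=1}^n w_i\le B^{2C}(1-\gamma^2)^t\le e^{\gamma^2(S-t)}.\tag{7}$$

So $t\le S$. In particular, the algorithm terminates.

**Probability of an upset:** An *upset* occurs when $j$ defeats $i$ and $(i,j)$ is critical. Fix $i\le K$, and call a duel of $i$ against $j$ critical if $(i,j)$ is critical. Any other duel of $i$ is against another member of $[K]$, so there are at most $K-1$ of those. They cut the critical duels of $i$ into at most $K$ *streaks*.

Fix $r\le K$. If an $r$-th streak occurs, condition on the history through line 1 of its first duel. At that moment $1/w_i\le1/B$. During the streak, line 1 can only decrease $1/w_i$. A comparison of $i$ with an opponent $j$ multiplies $1/w_i$ by a factor whose mean, given the past, is

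$$\frac{P_{ij}}{1+\gamma}+\frac{1-P_{ij}}{1-\gamma}=\frac{1-\gamma(2P_{ij}-1)}{1-\gamma^2}\le1,\tag{8}$$

because $2P_{ij}-1\ge\gamma$ by (4).

Stop as soon as $i$ is defeated, $i$ is called to a non-critical duel, or the algorithm halts. This takes a bounded number of steps, and until then $1/w_i$ is a positive supermartingale. Its stopped value therefore has mean at most $1/B$. If $i$ is defeated during the streak, that value exceeds $\frac12$, which has probability at most $2/B$ by Markov's inequality. Summing over $i$ and $r$ gives

$$\mathbb P\{\text{some upset occurs}\}\le 2K^2/B=\delta.$$

**Correctness:** Suppose there is no upset. Then no edge of the final graph $G$ enters $[K]$ from outside, so $G$ has a topological order that begins with the items of $[K]$. For sorting, every edge inside $[K]$ also points from the better item to the worse, so the order can be chosen to begin $1,2,\dots,K$. Every answer given to $\mathcal A$ agrees with this order. Hence $\mathcal A$ returns its first $K$ items, as a list or as a set, and this is the correct output. ∎

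### 4.3. Choosing the Noiseless Algorithm

**Proof of Theorem 1.** Let $\mathcal A$ be ordinary tree selection (Knuth, 1998, Section 5.2.3). It plays a balanced knockout tournament, using $n-1$ questions. It then repeatedly removes the champion and replays the at most $\lceil\log n\rceil$ matches on the champion's path. On noiseless input the first $K$ champions are the top $K$ items in order, which solves both tasks. Since $K\log(n/K)\le n$, the number of questions is at most

$$n+K(1+\log n)\le 3n+K\log K=:C.$$

Take $\delta=\frac12(\log n)^{-c_0}$, and put $M=\max(\log\log n,\log K)$. Since $n\ge3$, we have $M>\frac12$, and so

$$\ln(2K^2/\delta)\le2+2\log K+c_0\log\log n\le(6+c_0)M.$$

Thus (5) implies (6), and Theorem 2 applies. ∎

**The bounds in Table 1.** The sorting bound is Theorem 2 with the same $C$. For partitioning, Blum et al. (1973) find the $K$-th best of $n$ items deterministically with $O(n)$ noiseless comparisons. Comparing every other item with it yields the top-$K$ set, so we may take $C=O(n)$. Theorem 1 does not depend on this citation.

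**Remark 2.** The condition printed in footnote 3 of Mohajer et al. (2017) is $P_{ij}\ge P_{ik}$ for $i\le j\le k$. (We read it with $i<j$, since $j=i$ would contradict $P_{ik}>\frac12$.) Neither this inequality nor its reverse is enough on its own for the partitioning claim.

To see this, let $K=n-1$ and $P_{n-1,n}=1$, and let $P_{ij}=\frac12+n^{-2}$ for all other $i<j$. Both inequalities hold and $\Delta_K=\frac14$, so the threshold in (5) is $O(n\log^2 n)$. The task is to find the worst item.

Label the items uniformly at random, and couple any algorithm of budget $S$ with a run in which all outcomes are fair coins. That run is independent of the labels. It therefore succeeds with probability at most $1/n$, and it compares the pair $\{n-1,n\}$ with probability at most $S/\binom n2$. Each other comparison separates the two runs with probability $n^{-2}$. The true success probability is thus at most

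$$\frac1n+\frac{S}{\binom n2}+\frac{S}{n^2},$$

which tends to $0$ when $S=O(n\log^2n)$.
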